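\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\gt}{\mathbf{g}_t}
\newcommand{\xt}{\mathbf{x}_t}
\newcommand{\hxt}{\hat{\mathbf{x}}_t}
\newcommand{\xst}{\mathbf{x}^\star_t}
\newcommand{\bst}{\mathbf{b}^\star_t}
\newcommand{\oo}{\mathbf{1}}
\newcommand{\qedproof}{\hfill$\blacksquare$}

\begin{document}
\title{A Short Proof of the Regret Bound for\\ Binary Online Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
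\maketitle

\begin{abstract}
We give a short, self-contained proof of the expected dynamic regret bound of Lesage-Landry, Taylor, and Callaway for binary online gradient descent (\texttt{bOGD}). We apply the algorithm's random rounding to the benchmark and use the mean squared distance to the rounded point as a potential. This one function accounts for the rounding error, the gradient step, and the motion of the optimum. The proof consists of two chains of inequalities and a telescoping sum, and it divides the coefficient of the cumulative variation by $4\sqrt{n}$ in dimension $n$. The printed statement of the original theorem omits a step size factor that is present in its proof. We show by a counterexample that this factor is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{O}{nline} convex optimization (OCO) models a decision maker who must act before learning the current loss function~\cite{zinkevich,hazan}. In applications such as demand response, the actions are on/off signals. For this setting, Lesage-Landry, Taylor, and Callaway~\cite{ltc} proposed binary online gradient descent (\texttt{bOGD}), which runs gradient descent on $[0,1]^n$ and rounds each iterate at random. Their main result,~\cite[Theorem~1]{ltc}, bounds its expected dynamic regret over any time horizon.

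In this work, we prove that bound using no earlier regret theorem. The idea is to round the benchmark as well. The mean squared distance from a point $\xx$ to a random rounding of $\uu$ responds to a gradient step in $\xx$ exactly as $\|\xx-\uu\|_2^2$ does. However, it is \emph{affine} in $\uu$, so the cost of a moving benchmark can be read from its slope. At $\uu=\xx$, it equals the variance of the algorithm's own rounding.

\paragraph*{Related work}
The proof in~\cite{ltc} is the only one we know of for \texttt{bOGD}. One lemma splits the regret into tracking and rounding errors, and a second bounds the rounding error. The tracking error is then bounded by citing the dynamic mirror descent theorem of Hall and Willett~\cite[Theorem~2]{hall}, which is an analysis of composite updates with Bregman divergences.

The shortest alternative that we can assemble from the literature keeps both lemmas and replaces~\cite{hall} by Zinkevich's analysis of projected gradient descent~\cite[Theorem~2]{zinkevich}. Versions of that analysis appear in~\cite[Theorem~10.1]{hazan},~\cite[Theorem~1]{zlz},~\cite{zly}, and, for submodular losses, in~\cite[Theorem~9]{pallage}. This route needs three separate estimates: nonexpansiveness of the projection, a bound for the moving benchmark through summation by parts or a difference of squares, and a moment computation for the rounding. Here, all three are replaced by inspection of a single formula. The saving over this route is smaller than the saving over~\cite{ltc}, but it also halves the route's variation coefficient.

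We retain two known steps. Expanding a square and telescoping is from~\cite{zinkevich}, and combining Lipschitz continuity with Jensen's inequality is from~\cite{ltc}. Our potential is the expected quadratic score of Brier~\cite{brier}. On the simplex, Cesa-Bianchi \emph{et al.}~\cite{cgls} similarly exploit the linearity of the cross-entropy in the benchmark. Wang \emph{et al.}~\cite{wang} use a different unbiased random benchmark to reduce dynamic regret to switching regret.

This note makes the following contributions:
\begin{itemize}
\item We derive the regret bound for \texttt{bOGD}, with a smaller constant, from a single one-round inequality.
\item We recover the finite-time bounds of~\cite{ltc} by substitution, without restarting the algorithm.
\item We show that the printed statement of~\cite[Theorem~1]{ltc} needs the step size factor given by its proof, and that the regularizer must be counted as part of the loss.
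\end{itemize}

\section{OCO with binary constraints}
\label{sec:setting}

We follow the notation of~\cite{ltc}. For $t=1,2,\ldots,\tau$, the loss $f_t:[0,1]^n\to\RR$ is convex and differentiable, with $\|\nabla f_t\|_1\leq L_1$ and $\|\nabla f_t\|_2\leq L_2$ on $[0,1]^n$. In particular, $f_t$ is $L_2$-Lipschitz in the Euclidean norm. Let $\bst$ and $\xst$ minimize $f_t$ over $\{0,1\}^n$ and $[0,1]^n$, respectively. The dynamic regret of the binary decisions $\hxt$ and the cumulative variation are
\[
\Reg_\tau=\sum_{t=1}^\tau \big(f_t(\hxt)-f_t(\bst)\big),
\qquad
V_\tau=\sum_{t=1}^{\tau-1}\|\xx^\star_{t+1}-\xst\|_2 .
\]

For $\uu\in[0,1]^n$, let $\mathcal{R}(\uu)\in\{0,1\}^n$ have independent Bernoulli entries with means $\uu(i)$. The loss may contain a regularizer, so we write $f_t=h_t+\lambda\|\cdot\|_1$ with $\lambda\geq0$. Given $\xx_1\in[0,1]^n$ and a step size $\eta>0$, \texttt{bOGD} plays $\hxt=\mathcal{R}(\xt)$ and sets
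\begin{equation}
\xx_{t+1}=\argmin_{\xx\in[0,1]^n}\ \eta\nabla h_t(\xt)^\top\xx+\frac12\|\xx-\xt\|_2^2+\eta\lambda\|\xx\|_1 .
\label{eq:update}
\end{equation}
Reference~\cite{ltc} uses one symbol for $f_t$ and $h_t$, which coincide when $\lambda=0$. For $\lambda>0$, our convention is that of its application~\cite[Section~IV]{ltc} and of the theorem it invokes~\cite[Theorem~2]{hall}. Section~\ref{sec:regularizer} shows that this convention is needed.

Let $\oo$ be the vector of ones and $\gt=\nabla f_t(\xt)$. On the cube, $\|\xx\|_1=\oo^\top\xx$, so $\gt=\nabla h_t(\xt)+\lambda\oo$ and the objective in~\eqref{eq:update} equals $\frac12\|\xx-(\xt-\eta\gt)\|_2^2$ up to a constant. Minimizing entry by entry gives
\begin{equation}
\xx_{t+1}=\clip(\xt-\eta\gt),
\label{eq:clip}
\end{equation}
where $\clip$ raises negative entries to $0$ and lowers entries above $1$ to $1$.

The bound of~\cite[Theorem~1]{ltc} concerns $\eta=a/\sqrt{\tau}$ with $a>0$, and has the form
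\begin{equation}
\E[\Reg_\tau]\leq\left(\frac{n}{2a}+\frac{aL_2^2}{2}\right)\sqrt{\tau}+C\sqrt{\tau}\,V_\tau+\frac{L_2\sqrt{n}\,\tau}{2}.
\label{eq:target}
\end{equation}
The proof in~\cite{ltc} arrives at the term $2nV_\tau/\eta$, that is, at $C=2n/a$. The statement is printed with $C=2n$, which is false for small $a$ (Section~\ref{sec:step}). The result to be proved is therefore~\eqref{eq:target} with $C=2n/a$.

\section{Regret Analysis}
\label{sec:analysis}

The analysis needs one intermediate result. For $\xx\in\RR^n$ and $\uu\in[0,1]^n$, define the potential
\begin{equation}
\Phi(\xx,\uu)=\E\left[\|\xx-\mathcal{R}(\uu)\|_2^2\right]=\|\xx\|_2^2+(\oo-2\xx)^\top\uu .
\label{eq:phi}
\end{equation}
The second equality holds because $(x-b)^2=x^2+(1-2x)b$ for $b\in\{0,1\}$.

\begin{lemma}
\label{lem:round}
For every round $t$ and all $\uu,\vv\in[0,1]^n$,
\[
\E[f_t(\hxt)]-f_t(\uu)\leq\frac{\Phi(\xt,\uu)-\Phi(\xx_{t+1},\vv)+\|\vv-\uu\|_1}{2\eta}+\frac{\eta L_2^2}{2}+\frac{L_2\sqrt{n}}{2}.
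\]
\end{lemma}

We prove Lemma~\ref{lem:round} in Appendix~\ref{app:lemma}. The points $\uu$ and $\vv$ stand for the current and next benchmarks. Adding the inequality over the rounds gives the main result.

\begin{theorem}[Regret bound for \texttt{bOGD}]
\label{thm:main}
For every time horizon $\tau$ and every $\eta>0$,
\begin{equation}
\E[\Reg_\tau]\leq\frac{n+\sqrt{n}\,V_\tau}{2\eta}+\frac{\eta L_2^2\tau}{2}+\frac{L_2\sqrt{n}\,\tau}{2}.
\label{eq:main}
\end{equation}
In particular, for $\eta=a/\sqrt{\tau}$ and every $a>0$, the bound~\eqref{eq:target} holds with $C=\sqrt{n}/(2a)$.
\end{theorem}

The summation is carried out in Appendix~\ref{app:theorem}. Our value of $C$ is $4\sqrt{n}$ times smaller than $2n/a$, so Theorem~\ref{thm:main} contains the bound derived in~\cite{ltc} for every $a>0$. It also gives the printed version, $C=2n$, whenever $a\geq1/(4\sqrt{n})$. The finite-time bounds follow directly.

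\begin{corollary}[Finite-time regret bound for \texttt{bOGD}]
\label{cor:finite}
Let $a>0$, $1\leq T\leq\min\{\tau,(aL_1)^2\}$, and $\eta=a/\sqrt{T}$. Then
\[
\E[\Reg_\tau]\leq\left(\frac{n}{2a}+\frac{aL_2^2}{2}+\frac{aL_1L_2\sqrt{n}}{2}\right)\frac{\tau}{\sqrt{T}}+\frac{\sqrt{n}L_1}{2}V_\tau .
\]
\end{corollary}

\begin{IEEEproof}
In~\eqref{eq:main}, multiply the term $n/(2\eta)$ by $\tau/T\geq1$. Multiply the variation term and the last term by $\eta L_1\geq1$. Then substitute $\eta=a/\sqrt{T}$.
\end{IEEEproof}

The case $\tau=T$ implies~\cite[Lemma~3]{ltc}. The general case implies the inequality of~\cite[Corollary~1]{ltc}, where $\tau/\sqrt{T}$ is written as $\tau^\epsilon$. The exponent $\epsilon$ depends on $\tau$, and the regret need not be asymptotically sublinear (Section~\ref{sec:rounding}).

\section{Examples}
\label{sec:examples}

The following examples explain the form in which we stated the results. The proof of Theorem~\ref{thm:main} does not use them.

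\subsection{Step size}
\label{sec:step}

The factor $1/a$ cannot be dropped from $C$.

\begin{proposition}
\label{prop:counter}
Let $n\geq2$, $\tau\geq200$, $\lambda=0$, and $\eta=a/\sqrt{\tau}$ with $0<a\leq1/(100\sqrt{n})$. There are losses and an initial point for which~\eqref{eq:target} fails with $C=2n$.
\end{proposition}

The construction is in Appendix~\ref{app:counter}. For $n\geq2$, the threshold $1/(4\sqrt{n})$ above which we obtain the printed version is thus optimal up to a constant factor. We do not determine the exact threshold.

\subsection{Regularizer}
\label{sec:regularizer}

Let $n=a=L_2=1$ and $V_\tau=0$, so that the right-hand side of~\eqref{eq:target} is $\sqrt{\tau}+\tau/2$.

First, the regret must include the regularizer. If $h_t(x)=-x$, $\lambda=1$, and $x_1=0$, then \texttt{bOGD} always plays $0$. Its regret measured with $h_t$ is $\tau$, which exceeds the bound for $\tau>4$.

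Second, $L_2$ must bound $\nabla f_t$, and not only $\nabla h_t$. If $\tau=1$, $h_1=0$, and $x_1=1$, then the regret is $\lambda$, which exceeds the bound for $\lambda>3/2$.

\subsection{Rounding error}
\label{sec:rounding}

A term linear in $\tau$ is unavoidable for \texttt{bOGD}. Let $n=2$, $\lambda=0$, $f_t(\xx)=(\xx(1)-\xx(2))^2$, and $\xx_1=\oo/2$. The gradient vanishes at $\xx_1$, so the iterate never moves, and the two entries of $\hxt$ differ with probability $1/2$. Hence $\E[\Reg_\tau]=\tau/2$ for every step size, although $V_\tau=0$ for the optima $\xst=\mathbf{0}$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the regret bound for \texttt{bOGD} by measuring the distance to a randomly rounded benchmark. Beyond algebra, the argument uses the tangent inequality for convex functions, Lipschitz continuity, and Jensen's inequality. It depends only on the means of the entries of $\mathcal{R}$, so Theorem~\ref{thm:main} holds for any unbiased rounding to $\{0,1\}^n$, including dependent ones.

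\appendix

\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:lemma}

By~\eqref{eq:phi}, $\E[\|\hxt-\xt\|_2^2]=\Phi(\xt,\xt)=\sum_i\xt(i)(1-\xt(i))\leq n/4$. Lipschitz continuity, followed by convexity and Jensen's inequality, gives
\begin{equation}
\begin{aligned}
\E[f_t(\hxt)]-f_t(\uu)
&\leq f_t(\xt)-f_t(\uu)+L_2\E\left[\|\hxt-\xt\|_2\right]\\
&\leq\gt^\top(\xt-\uu)+\frac{L_2\sqrt{n}}{2}.
\end{aligned}
\label{eq:loss}
\end{equation}
Next,
\begin{equation}
\begin{aligned}
\Phi(\xx_{t+1},\vv)-\|\vv-\uu\|_1
&\leq\Phi(\xx_{t+1},\uu)\\
&\leq\Phi(\xt-\eta\gt,\uu)\\
&=\Phi(\xt,\uu)-2\eta\,\gt^\top(\xt-\uu)+\eta^2\|\gt\|_2^2 .
\end{aligned}
\label{eq:step}
\end{equation}
The first line holds because the slope $\oo-2\xx_{t+1}$ in~\eqref{eq:phi} has entries in $[-1,1]$. The second holds by~\eqref{eq:clip}, because clipping an entry increases neither its distance to $0$ nor its distance to $1$. The third expands~\eqref{eq:phi}. Divide~\eqref{eq:step} by $2\eta$, add it to~\eqref{eq:loss}, and use $\|\gt\|_2\leq L_2$. \qedproof

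\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

Set $\xx^\star_{\tau+1}=\xx^\star_\tau$, and sum Lemma~\ref{lem:round} over $t=1,2,\ldots,\tau$ with $\uu=\xst$ and $\vv=\xx^\star_{t+1}$. The left-hand sides add up to at least $\E[\Reg_\tau]$, because $f_t(\xst)\leq f_t(\bst)$. The potentials telescope to $\Phi(\xx_1,\xx_1^\star)-\Phi(\xx_{\tau+1},\xx^\star_{\tau+1})\leq n$, because squared distances in the cube lie in $[0,n]$. The terms $\|\xx^\star_{t+1}-\xst\|_1$ add up to at most $\sqrt{n}\,V_\tau$, because $\|\cdot\|_1\leq\sqrt{n}\|\cdot\|_2$. This gives~\eqref{eq:main}. \qedproof

\smallskip
\emph{Remark.} We have treated the losses as fixed in advance. If $f_t$ and $\xst$ depend on the decisions made before round $t$, then~\eqref{eq:loss} holds conditionally on those decisions and~\eqref{eq:step} holds on every sample path. The same sum gives~\eqref{eq:main} with $\E[V_\tau]$ in place of $V_\tau$.

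\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Let $L_2=\sqrt{n}/(2\eta)$, $\delta=10^{-3}$, $\xx_1=\frac34\oo$, and
\[
f_t(\xx)=
\begin{cases}
L_2\|\xx+\delta\oo\|_2, & t\text{ odd},\\
L_2\|(1+\delta)\oo-\xx\|_2, & t\text{ even}.
\end{cases}
\]
These losses are convex and differentiable on the cube, and their gradients have Euclidean norm $L_2$. The optimum $\xst=\bst$ is $\mathbf{0}$ for odd $t$ and $\oo$ for even $t$, so $V_\tau\leq\sqrt{n}\,\tau$. On the diagonal of the cube, $\eta\nabla f_t$ equals $\frac12\oo$ for odd $t$ and $-\frac12\oo$ for even $t$. Hence $\xt$ alternates between $\frac34\oo$ and $\frac14\oo$.

Fix $t$, and let $Y$ be the fraction of entries in which $\hxt$ and $\bst$ differ. Then $nY$ is binomial with parameters $n$ and $3/4$, so
\[
\E[Y]=\frac34,\qquad \E[Y(1-Y)]=\frac{3}{16}\left(1-\frac1n\right)\geq\frac{3}{32}.
\]
For $y=s^2$ with $s\in[0,1]$, we have $\sqrt{y}-y-\frac12y(1-y)=\frac12s(1-s)^2(2+s)\geq0$. Thus $\E[\sqrt{Y}]\geq\frac34+\frac{3}{64}$. Because $f_t(\hxt)\geq L_2\sqrt{nY}$ and $f_t(\bst)=L_2\delta\sqrt{n}$, it follows that
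\[
\frac{\E[\Reg_\tau]}{L_2\sqrt{n}\,\tau}\geq\frac34+\frac{3}{64}-\delta>0.795 .
\]
On the other hand, $L_2\sqrt{n}=n\sqrt{\tau}/(2a)$. The right-hand side of~\eqref{eq:target} with $C=2n$, divided by $L_2\sqrt{n}\,\tau$, is therefore at most
\[
\frac1\tau+\frac14+4a\sqrt{n}+\frac12\leq0.795 ,
\]
and~\eqref{eq:target} fails. \qedproof

\end{document}
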